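# The Swapping Algorithm Mixes in Quasi-Polynomial Time for the Ising Model on Even Tori of Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Madras and Zheng proved that the swapping algorithm (parallel tempering) mixes rapidly for the mean-field Ising model. We treat the zero-field nearest-neighbor Ising model on a torus of even side $n$ and dimension $d\ge5$. For every fixed target temperature, the swapping chain with single-spin Metropolis updates and $n^d+1$ equally spaced inverse temperatures mixes from every initial state in time $\exp((\log n)^{O(1)})$. Below the critical temperature, the Metropolis chain alone needs time $\exp(cn^{d-1})$.

**Keywords:** Markov chain Monte Carlo; spectral gap; parallel tempering; Ising model; random-cluster model

## 1. INTRODUCTION

A Markov chain with local moves can take exponentially long to pass between the phases of a physical system. The swapping algorithm of Geyer [12] is a standard remedy. It runs one copy of the system at each of many temperatures and lets neighboring copies exchange configurations. Madras and Zheng [24] proved that it is rapidly mixing for two bimodal toy models, one of them the mean-field Ising model. They offered this as evidence for its efficiency on more realistic models. The classical such model is the following.

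**Example (Ising model on a torus).** *Let $\mathbb T=(\mathbb Z/n\mathbb Z)^d$, with $M=n^d$ sites and nearest-neighbor edge set $E$. For $\sigma\in\{-1,+1\}^{\mathbb T}$, put*

$$S(\sigma)=\sum_{xy\in E}\sigma_x\sigma_y,\qquad Y(\sigma)=\sum_x\sigma_x,\qquad \pi_{\beta,h}(\sigma)\propto e^{\beta S(\sigma)+hY(\sigma)}.$$

*We write $\pi_\beta=\pi_{\beta,0}$. The target is $\pi_{\beta^*}$ for a fixed $\beta^*>0$.*

When $\beta^*$ exceeds the critical value $\beta_c$, the Metropolis chain has spectral gap at most $\exp(-cn^{d-1})$ (Pisztora [27], Bodineau [7]; see [13]). Our main result is that, for $d\ge5$ and even $n$, swapping reduces the relaxation time to $\exp((\log n)^{O(1)})$, whatever the value of $\beta^*$. We know of no earlier bound on swapping or simulated tempering that beats surface order in the ordered phase of this model in any dimension $d\ge3$.

The method of [24] divides the state space into modes, within which the local chain is fast. It was developed by Woodard, Schmidler, and Huber [30], Bhatnagar and Randall [6], Ge, Lee, and Risteski [11], and Lee and Shen [21]. See also Son [29] and Rudzis [28] for recent bounds on continuous targets. On a lattice there are two obstacles to this method. First, the two phases are not expected to be the only traps: at low temperature a slab of minus spins between two flat interfaces should also be long-lived, and no list of all traps is available. Second, the ladder of temperatures crosses the critical point, so all estimates must be uniform there.

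Known results on local dynamics cover two parts of the ladder. Bauerschmidt and Dagallier [5] give polynomial bounds for $d\ge5$ and $\beta\le\beta_c$. Gheissari and Sinclair [13] give quasi-polynomial bounds for each fixed $\beta>\beta_c$, when the chain starts from a random ground state. These leave open both the slightly supercritical range and arbitrary starting states at low temperature.

We make no attempt to identify the traps. We show instead that no trap has a value of $S$ much above the equilibrium value. A trap therefore cannot lose much weight when the system is heated, and so it can be carried to $\beta=0$, where it dissolves. The result concerns the general-purpose swapping algorithm; the specialized Swendsen–Wang chain is already known to mix in polynomial time (Guo and Jerrum [17]).

Section 2 states the theorem and Section 3 collects the tools. Section 4 reduces the theorem to three propositions, which are proved in Sections 5–8.

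## 2. THE SWAPPING CHAIN AND THE MAIN RESULT

For a chain $P$ that is reversible with respect to $\psi$, let $\mathcal E_P(f)=(f,(I-P)f)_\psi$ and $\mathrm{Gap}(P)=\inf_f\mathcal E_P(f)/\mathrm{Var}_\psi(f)$.

We use the chain defined in [24]. Let $\beta_i=i\beta^*/N$ and $\pi_i=\pi_{\beta_i}$ for $0\le i\le N$. A state is an $(N+1)$-tuple of spin configurations, and the stationary law is $\psi=\pi_0\otimes\cdots\otimes\pi_N$. There are two kernels, each of which holds with probability $1/2$.

- When it does not hold, $\tilde P$ picks a level and a site uniformly and proposes to reverse that spin.
- When it does not hold, $Q$ picks $i<N$ uniformly and proposes to exchange the configurations at levels $i$ and $i+1$.

Proposals are accepted by the Metropolis rule for $\psi$. The swapping chain is $Q\tilde PQ$.

**Theorem 1.** *Let $d\ge5$ and $\beta^*>0$. There is a constant $C=C(d,\beta^*)$ such that, for every even $n\ge4$ and every $N\ge M=n^d$,*

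$$\mathrm{Gap}(Q\tilde PQ)\ \ge\ N^{-5}\exp\big(-C(\log M)^C\big).$$

The operator $Q\tilde PQ$ is positive, and $\min\psi\ge e^{-CNM}$. Hence for $N=M$ the total variation mixing time from the worst initial state is at most $\exp((\log n)^{O(1)})$.

## 3. SOME AUXILIARY LEMMAS

Constants $c,C>0$ depend only on $d$ and $\beta^*$ and may change from line to line. Unless stated otherwise, $n$ is large. We set

$$\ell=(\log M)^2,\qquad \beta_\flat=\beta_c-\ell M^{-1/2},\qquad \zeta=\ell^{-1}M^{-1/2}.$$

A probability is *negligible* if it is at most $Ce^{-c\ell}$. This property survives a union of $M^C$ events. We write $|x|$ for the sup norm on $\mathbb T$, put $\|x\|=\max(1,|x|)$, and let $B_r(z)$ be the ball of radius $r$ about $z$. Let $\sigma^K$ be $\sigma$ with the spins in $K$ reversed, and let

$$\mathcal D_\beta(g)=\sum_x\pi_\beta\big[(g(\sigma^{\{x\}})-g(\sigma))^2\big].$$

For couplings $J=(J_e)\ge0$, let $G_J(x,y)$ be the zero-field two-point function. By Griffiths' inequalities it increases with $J$, and $G_J(x,y)\ge G_J(x,u)G_J(u,y)$. For the model with coupling $\beta$ on the subgraph induced by $D\subset\mathbb T$, we write $G^D_\beta$ and $\chi^D(\beta)=\max_x\sum_yG_\beta^D(x,y)$. When $D=\mathbb T$ we write $G_\beta(x-y)$ and $\chi(\beta)$. Finally, put

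$$m=m(\beta)=\sqrt{\chi(\beta)/M},\qquad \varepsilon=\beta-\beta_\flat .$$

Thus $\pi_\beta[Y^2]=m^2M^2$.

**Lemma 2.** *Fix $J,x,y$. Write $G=G_J$ and $\delta(F)=\mathrm{Cov}_J(\sigma_x\sigma_y,F)$, and put $\sigma_e=\sigma_v\sigma_w$ for an edge $e=vw$.*

*(a) We have $\delta(\sigma_u\sigma_v)\ge0$, and*
$$0\le G(x,u)G(v,y)+G(x,v)G(u,y)-\delta(\sigma_u\sigma_v)\le2\sum_wG(x,w)G(y,w)G(u,w)G(v,w).$$

*(b) If $0\le J'\le J$, then, summing over oriented edges,*
$$G(x,y)\le G_{J'}(x,y)+\sum_{(u,v)}G_{J'}(x,u)(J_{uv}-J'_{uv})G(v,y).$$

*(c) For every site $z$ and set $U$,*
$$\Big(\sum_{u\in U}G(z,u)G(u,x)\Big)^2\le2G(z,x)\sum_{u,v\in U}G(z,u)G(u,v)G(v,x).$$

*(d) For $e=vw$, we have $\tanh(J_e)\,\delta(\sigma_u\sigma_w)\le\delta(\sigma_u\sigma_v)+\delta(\sigma_e)$.*

*Proof.* Part (a) consists of the inequalities of Griffiths and Lebowitz [19] and Aizenman's tree diagram bound [1].

Part (b) is a form of the Simon–Lieb inequality [22]. Split each edge into an old edge of coupling $J'$ and a new edge of coupling $J-J'$. Take a current on all edges with sources $x,y$ and a sourceless current on the old edges. By the switching lemma, $G-G_{J'}$ is the weight of the pairs for which the cluster of $x$ in the old edges misses $y$. Some new edge $uv$ with odd current then leaves this cluster. Remove one unit of current from it and switch the sources $x,u$.

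For (c), let $X$ count the sites of $U$ connected to $z$ in a double random current with sources $\{z,x\}$ and $\varnothing$. Proposition A.3 of [2], whose proof applies on any finite graph, gives $EX$ and bounds $EX^2$. Part (c) is the resulting form of $(EX)^2\le EX^2$.

For (d) we follow Lebowitz [20]. Let $F=\sigma_u\sigma_v$, and let primes denote an independent copy. By Ginibre's inequality [14], the product $(\sigma_x\sigma_y-\sigma'_x\sigma'_y)(F-F')(\sigma_e-\sigma_e')^2$ has nonnegative mean. Expanding it gives $E[\sigma_e]\,\delta(F\sigma_e)\le\delta(F)+E[F\sigma_e]\,\delta(\sigma_e)$. Also $E[\sigma_e]\ge\tanh J_e$. ∎

Summing (b) over $y$ shows that

$$\chi^D(\beta+t)\le2\chi^D(\beta)\qquad\text{if }12\,d\,t\,\chi^D(\beta)\le1.\tag{1}$$

The same holds if the sums defining $\chi^D$ carry the weight $e^{\theta|x-y|}$ with $0\le\theta\le1$.

The next lemma is the Poincaré inequality implied by Theorem 1.1 of Bauerschmidt and Dagallier [5].

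**Lemma 3.** *For the Ising model on $D\subset\mathbb T$ with coupling $\beta\le\beta^*$ and arbitrary site-dependent fields,*
$$\mathrm{Var}(g)\le C\exp\Big(C\int_0^\beta\chi^D(t)\,dt\Big)\sum_{x\in D}E\big[(g(\sigma^{\{x\}})-g(\sigma))^2\big].$$

The following bounds come from Duminil-Copin and Panis [8] and Liu, Panis, and Slade [23]. They follow directly from Eqs. (1.5)–(1.7), Theorem 1.1, and Proposition 1.7 of [23].

**Lemma 4.** *For $\beta<\beta_c$ we have $\chi(\beta)\le C/(\beta_c-\beta)$. Moreover,*
$$G_\beta(x)\le C\|x\|^{2-d}e^{-c|x|/r}\qquad\text{if }0\le\beta\le\beta_c-r^{-2}\text{ and }r\le n,\tag{2}$$
$$c(\|x\|^{2-d}+\zeta)\le G_{\beta_\flat}(x)\le C(\|x\|^{2-d}+\zeta).\tag{3}$$

**Lemma 5.** *For $\beta_\flat\le\beta\le\beta^*$ we have $\varepsilon\le C(\ell M^{-1/2}+m^2)$. For every $\beta\le\beta^*$ with $\chi(\beta)\le\ell^3\sqrt M$, we have $\int_0^\beta\chi\le C\ell^6$.*

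*Proof.* Let $\beta\ge\beta_\flat$. The infrared bound [10] and Parseval's identity give $\mathcal B:=\sum_xG_\beta(x)^2\le C+\chi^2/M$. The Aizenman–Graham inequality ([3]; see [23, Eq. (1.36)]) gives $\chi'\ge c\chi^2/\mathcal B$ whenever $\mathcal B/\chi$ is below a small constant. By (3), $\chi(\beta_\flat)\ge c\sqrt M/\ell$. Hence, for some $c_0>0$,

$$1/\chi'\le C(\chi^{-2}+M^{-1})\qquad\text{as long as }\chi\le c_0M.$$

Integration in $\chi$ gives the first claim, which is trivial if $\chi>c_0M$. It also gives $\int_{\beta_\flat}^\beta\chi\le C(\log M+\chi(\beta)^2/M)$ when $\chi(\beta)\le c_0M$. Lemma 4 gives $\int_0^{\beta_\flat}\chi\le C\log M$. ∎

We also use standard facts about the random-cluster representation [15]. Join every site to a ghost vertex by an edge of coupling $h$, and let $\Phi_{\beta,h}$ be the random-cluster measure with $q=2$ on this graph. A *cluster* always means a component of the set $\omega\subset E$ of open lattice edges, and $K_x$ is the cluster of $x$. Let $\mathcal C$ be the set of sites connected to the ghost. Given $\mathcal C$, the configuration on $\mathbb T\setminus\mathcal C$ has the free zero-field law. The law of $\omega$ is

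$$\phi_h(\omega)\propto\gamma^{|\omega|}\prod_K2\cosh(h|K|),\qquad\gamma=e^{2\beta}-1.$$

Given $\omega$, a cluster $K$ lies in $\mathcal C$ with probability $\tanh(h|K|)$. Feng, Guo, and Wang [9], extending [17], proved that single-edge Glauber dynamics for $\phi_h$ mixes in time $M^C$. This bound is uniform in $h\ge0$ and in $\beta$ in compact subsets of $(0,\infty)$.

## 4. STRATEGY OF THE PROOF

**Step One.** The central object is the inequality

$$\pi_\beta\big[g^2\,(S-\pi_\beta[S])\big]\le\lambda\,\pi_\beta[g^2]+A\,\mathcal D_\beta(g)\qquad\text{for all }g.\tag{4}$$

A trap is a probability measure $g^2\pi_\beta$ with $\mathcal D_\beta(g)$ much smaller than $1/A$. Inequality (4) says that the mean of $S$ in a trap exceeds its equilibrium value by at most about $\lambda$.

**Proposition 6.** *Let $n\ge4$ and $N\ge M$. Suppose that (4) holds for every $\beta\in[0,\beta^*]$, with a common $A\ge1$ and an integrable $\lambda=\lambda(\beta)\ge0$. Then*
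$$\mathrm{Gap}(Q\tilde PQ)\ge\frac{c}{N^5MA}\exp\Big(-\int_0^{\beta^*}\lambda(\beta)\,d\beta\Big).$$

**Step Two.** We compare traps with equilibrium in a very weak field. Let $\mathbb E$ denote expectation under the zero-field Edwards–Sokal coupling of $\sigma$ and $\omega$. A family $\mathcal F$ of subsets of $\mathbb T$ has *cost* $A_0$ at $\beta$ if

$$\mathbb E\big[(g(\sigma^{K_x})-g(\sigma))^2;\ K_x\in\mathcal F\big]\le A_0\,\mathcal D_\beta(g)\qquad\text{for all }x\text{ and }g.$$

Call $(\beta,h_0)$ *tame* if some family $\mathcal F$, closed under taking subsets, has the following two properties.

- It has cost $\exp(\ell^C)$ at $\beta$.
- For each $h\ge h_0$, outside an event of negligible $\Phi_{\beta,h}$-probability, every cluster disjoint from $\mathcal C$ belongs to $\mathcal F$.

**Proposition 7.** *If $\beta\in[\beta_\flat,\beta^*]$, $h_0\in[0,1]$, and $(\beta,h_0)$ is tame, then (4) holds with $A=\exp(\ell^C)$ and $\lambda=1+\pi_{\beta,h_0}[S]-\pi_\beta[S]$.*

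This $\lambda$ is at least $1$, by Griffiths' inequality.

**Step Three.** Divide $[0,\beta^*]$ into three intervals, some of which may be empty:

- (I) $\chi(\beta)\le\ell^3\sqrt M$;
- (II) $\chi(\beta)>\ell^3\sqrt M$ and $\varepsilon\le\ell^{-30}$;
- (III) $\varepsilon>\ell^{-30}$.

By Lemma 4, $\beta>\beta_\flat$ in range (II).

**Proposition 8.** *In range (II), the pair $(\beta,\ell/(mM))$ is tame. In range (III), the pair $(\beta,\ell^{17}/M)$ is tame.*

**Step Four.** We deduce Theorem 1. In range (I), Lemmas 3 and 5 give $\mathrm{Var}(g)\le e^{C\ell^6}\mathcal D_\beta(g)$. If $\pi_\beta[g^2]=1$, then the left side of (4) equals

$$\pi_\beta\big[(g^2-\pi_\beta[g]^2)(S-\pi_\beta[S])\big]\le4dM\sqrt{\mathrm{Var}(g)}\le1+4d^2M^2\,\mathrm{Var}(g).$$

So (4) holds with $\lambda=1$. The same computation disposes of bounded $n$ for all $\beta\le\beta^*$.

In the other ranges we use the identity

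$$\pi_{\beta,h}[S]-\pi_\beta[S]=\frac{\partial}{\partial\beta}\log\pi_\beta[e^{hY}]$$

and the bounds $0\le\log\pi_\beta[e^{hY}]\le\min(hM,\ h^2m^2M^2/2)$. The last of these is Newman's Gaussian bound [26].

Split range (II) into $O(\log M)$ intervals on which $2^{-j-1}<m\le2^{-j}$. On each, apply Propositions 7 and 8 with the constant field $h_0=2^{j+1}\ell/M$. Each interval contributes at most $2\ell^2$ to $\int(\lambda-1)$. Range (III) contributes at most $\ell^{17}$. Thus $\int\lambda\le C\ell^{17}$ and $A\le\exp(\ell^C)$, and Proposition 6 gives Theorem 1. ∎

**Remarks.**

1. The field appears only in the analysis. The algorithm runs at zero field throughout.
2. Inequality (5) below gives a bound of the same form for simulated tempering on this ladder with exact normalizing constants.
3. We do not obtain a polynomial bound, and the proof does not cover $d\le4$.

## 5. A LOWER BOUND FOR $\mathrm{Gap}(Q\tilde PQ)$

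Here we prove Proposition 6. Put $\Gamma=A\exp(\int\lambda)$ and $\mathcal D_i=\mathcal D_{\beta_i}$, and let $\|\cdot\|_i$ be the norm of $L^2(\pi_i)$.

The left side of (4) is $\frac{d}{d\beta}\pi_\beta[g^2]$. Since $N\ge M$, we have $\pi_\beta\le C\pi_i$ for $\beta\in[\beta_i,\beta_{i+1}]$. Gronwall's inequality and the triangle inequality give, for any functions $g_i$ and $g_{i+1}$,

$$\|g_{i+1}\|_{i+1}\le\exp\Big(\tfrac12\int_{\beta_i}^{\beta_{i+1}}\lambda\Big)\Big(\|g_i\|_i+\sqrt{CA\,\mathcal D_i(g_i)}\Big)+\|g_{i+1}-g_i\|_{i+1}.$$

Subtract $\pi_0[g_0]$ from every $g_i$ and iterate. Since $\pi_0$ is uniform, $\mathrm{Var}_{\pi_0}(g_0)\le\mathcal D_0(g_0)$. Thus, for $k\ge1$,

$$\|g_k-\pi_0[g_0]\|_k^2\le CN\Gamma\sum_{i<k}\big(\mathcal D_i(g_i)+\|g_{i+1}-g_i\|_{i+1}^2\big).\tag{5}$$

Now let $f$ be a function of all $N+1$ copies, and let $\mathrm{Var}_k$ denote variance in the $k$th copy alone. Fix the copies $y=(y_0,\dots,y_{k-1})$ below level $k$ and the copies $z$ above it. For $0\le j\le k$, put

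$$g_j(\sigma)=f(y_0,\dots,y_{j-1},\sigma,y_j,\dots,y_{k-1},z),\qquad w_j(y)=\prod_{i=j}^{k-1}\frac{\pi_{i+1}(y_i)}{\pi_i(y_i)}.$$

The state appearing in $g_j(\sigma)$ has $\psi$-probability $\pi_j(\sigma)w_j(y)\psi(y,z)$, where $\psi(y,z)$ is the marginal of the fixed copies. The states in $g_j(\sigma)$ and $g_{j+1}(\sigma)$ differ by one swap.

Let $Z_i=\sum_\sigma e^{i\beta^*S(\sigma)/N}$ for $i\ge-1$. Then

$$\psi[1/w_j]=\prod_{i=j}^{k-1}\frac{Z_{i+1}Z_{i-1}}{Z_i^2}=\frac{Z_kZ_{j-1}}{Z_{k-1}Z_j}\le e^{2d\beta^*}.$$

Take $W=4(N+1)^2e^{2d\beta^*}$, and let $\mathcal G_k$ be the event that $w_j(y)\ge1/W$ for all $j\le k$. Markov's inequality gives $\sum_k\psi(\mathcal G_k^c)\le1/4$.

On $\mathcal G_k$ we may multiply each term of (5) that is computed under $\pi_j$ by $Ww_j(y)\ge1$. Now average over $y$ and $z$. All acceptance probabilities are at least $c$, so

$$\psi[1_{\mathcal G_k}\mathrm{Var}_kf]\le CN\Gamma W\cdot NM\big(\mathcal E_{\tilde P}(f)+\mathcal E_Q(f)\big).\tag{6}$$

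This also holds for $k=0$.

We remove the indicator by an argument from the theory of constrained spin models (Martinelli and Toninelli [25]). Let $E_{<k}$ average over the copies below level $k$, which determine $\mathcal G_k$. Write $f=f1_{\mathcal G_k}+f1_{\mathcal G_k^c}$ in the martingale decomposition of the variance. The Cauchy–Schwarz inequality gives

$$\mathrm{Var}_\psi f=\sum_k\psi[\mathrm{Var}_k(E_{<k}f)]\le2\sum_k\psi[1_{\mathcal G_k}\mathrm{Var}_kf]+2\sum_k\psi(\mathcal G_k^c)\,\psi[\mathrm{Var}_kf].$$

The last term is at most $\frac12\mathrm{Var}_\psi f$. Hence (6) yields $\mathrm{Var}_\psi f\le CN^5M\Gamma(\mathcal E_{\tilde P}(f)+\mathcal E_Q(f))$.

Finally, $Q$ and $\tilde P$ lie between $0$ and $I$ as operators. Therefore

$$\mathcal E_{Q\tilde PQ}(f)=\mathcal E_{Q^2}(f)+\mathcal E_{\tilde P}(Qf)\ge\mathcal E_Q(f)+\mathcal E_{\tilde P}(Qf),$$

while $\mathcal E_{\tilde P}(f)\le2\mathcal E_{\tilde P}(Qf)+2\|f-Qf\|^2\le2\mathcal E_{\tilde P}(Qf)+2\mathcal E_Q(f)$. So $\mathcal E_{\tilde P}+\mathcal E_Q\le3\mathcal E_{Q\tilde PQ}$, and Proposition 6 follows. ∎

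## 6. AN UPPER BOUND FOR $S$ IN A TRAP

*Proof of Proposition 7.* Let $\mathcal F$ be the family given by tameness, with cost $A_0$. Assume $\pi_\beta[g^2]=1$, and put

$$\alpha=\sqrt{A_0\mathcal D_\beta(g)},\qquad\nu(\omega)=\phi_0(\omega)\,\mathbb E[g^2\mid\omega].$$

Thus $\nu$ is obtained by drawing $\sigma$ from $g^2\pi_\beta$ and opening each edge with equal spins independently with probability $p=1-e^{-2\beta}$. We show that $\nu$ is nearly dominated by $\phi_h$, first for a very large $h$ and then for smaller and smaller $h$.

Let $P_h$ be the heat-bath chain for $\phi_h$. It picks an edge $e=xy$ uniformly and examines the clusters of $\omega\setminus e$. It opens $e$ with odds $\gamma$ if $K_x=K_y$, and otherwise with odds

$$\frac\gamma2\big(1+\tanh(h|K_x|)\tanh(h|K_y|)\big).$$

Define $P_h^*$ in the same way, but with $\tanh(h|K|)$ replaced by $1$ whenever $K\notin\mathcal F$. Call the resulting odds $r_e(\omega)$. They increase with $\omega$, because $\mathcal F$ is closed under taking subsets. So $P_h^*$ preserves the class $\mathcal I$ of increasing functions with values in $[0,1]$.

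We claim that

$$\nu[F]\le\nu[P_h^*F]+\gamma\alpha\qquad(F\in\mathcal I).\tag{7}$$

For $e=xy\notin\omega$, the Edwards–Sokal weights give

$$\nu(\omega\cup e)=\tfrac\gamma2\,\nu(\omega)+\tfrac\gamma2\,\phi_0(\omega)\,\mathbb E[g^2\sigma_x\sigma_y\mid\omega]\le\gamma\,\nu(\omega).$$

We have $r_e=\gamma$ unless $K_x\ne K_y$ and one of these clusters, say $K_x$, is in $\mathcal F$. In that case $r_e\ge\gamma/2$, and

$$\mathbb E[g^2\sigma_x\sigma_y\mid\omega]\le\tfrac12\,\mathbb E\big[|g^2(\sigma)-g^2(\sigma^{K_x})|\ \big|\ \omega\big].$$

By the Cauchy–Schwarz inequality and the definition of cost,

$$\sum_{\omega\not\ni e}\big(\nu(\omega\cup e)-r_e(\omega)\nu(\omega)\big)_+\le\gamma\alpha .$$

An update at $e$ moves net mass $(\nu(\omega\cup e)-r_e\nu(\omega))/(1+r_e)$ from $\omega\cup e$ to $\omega$. This proves (7).

Let $h\ge h_0$ and $h\le h'\le h+1/M$. The opening probabilities of $P_h$ and $P_h^*$ differ by at most $\gamma$ times the sum of $1-\tanh(h|K|)$ over those $K\in\{K_x,K_y\}$ that are not in $\mathcal F$. The number $1-\tanh(h|K|)$ is the conditional probability that $K$ misses $\mathcal C$. Also, under $\phi_h$ the law of $\omega\setminus e$ is at most $(1+\gamma)\phi_h$. By tameness, the $\phi_h$-mean of the difference is negligible.

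We have $\phi_{h'}\le e^2\phi_h$, and hence $\phi_{h'}P_h^t\le e^2\phi_h$ for all $t$. The two chains started from $\phi_{h'}$ can therefore be coupled to agree for $t=M^C$ steps, outside a negligible event. By [9], we can choose such a $t$ so that

$$\|\phi_{h'}(P_h^*)^t-\phi_h\|_{TV}\le M^{-5}.\tag{8}$$

Let $\Delta(h)=\max_{F\in\mathcal I}(\nu[F]-\phi_h[F])$. Apply (7) $t$ times, then the definition of $\Delta(h')$ to $(P_h^*)^tF$, and then (8). The result is

$$\Delta(h)\le\Delta(h')+t\gamma\alpha+M^{-5}.$$

The measure $\nu$ is dominated by independent percolation of density $p$. The latter is exponentially close to $\phi_h$ at $h=M$, so $\Delta(M)\le M^{-3}$. Lowering the field from $M$ to $h_0$ in at most $M^2$ steps gives $\Delta(h_0)\le2M^{-3}+M^C\alpha$.

Take $F=|\omega|/|E|$. Under each of $\nu$ and $\phi_{h_0}$ its mean is $\frac p2(1+\bar S/|E|)$, where $\bar S$ is the mean of $S$ under the corresponding spin measure. Hence

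$$\pi_\beta[g^2S]-\pi_{\beta,h_0}[S]\le\tfrac12+M^C\alpha\le1+M^{2C}A_0\,\mathcal D_\beta(g).\qquad∎$$

The next lemma supplies the families $\mathcal F$ that we need.

**Lemma 9.** *Let $\beta\in[\beta_\flat,\beta^*]$.*

*(a) The sets with at most $s$ sites form a family of cost $M^Ce^{C\varepsilon s}$.*

*(b) If $R\ge1$ and $\varepsilon(R^2+R^d\zeta)$ is below a small constant, then the sets of diameter at most $R$ form a family of cost $M^C$.*

*Proof.* Put $\sigma'=\sigma^{K_x}$ if $K_x$ is in the family, and $\sigma'=\sigma$ otherwise. Both $\sigma$ and $\sigma'$ have law $\pi_\beta$.

(a) We use a Hubbard–Stratonovich transformation. Let $V=\varepsilon(2dI+\mathrm{Adj})$, where $\mathrm{Adj}$ is the adjacency matrix. Then $0\le V\le4d\varepsilon I$. Given $\sigma$, let $\xi$ be Gaussian with mean $V^{1/2}\sigma$ and identity covariance, and call its density $q_\sigma$.

Since $\frac12\sigma^{\mathsf T}V\sigma=\varepsilon S(\sigma)+\text{const}$, the law of $\sigma$ given $\xi$ is an Ising model at $\beta_\flat$ with external fields. Lemmas 3 and 4 give $E\,\mathrm{Var}(g\mid\xi)\le M^C\mathcal D_\beta(g)$.

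With $\bar g(\xi)=E[g\mid\xi]$, we have

$$(g(\sigma)-g(\sigma'))^2\int\min(q_\sigma,q_{\sigma'})\le2\int q_\sigma\,(g(\sigma)-\bar g)^2+2\int q_{\sigma'}\,(g(\sigma')-\bar g)^2.$$

The two Gaussian means are at squared distance at most $16d\varepsilon s$. So the integral on the left is at least $ce^{-C\varepsilon s}$. The right side has expectation $4E\,\mathrm{Var}(g\mid\xi)$, which proves (a).

(b) The configurations $\sigma$ and $\sigma'$ agree outside $B=B_R(x)$. Hence $\mathbb E(g(\sigma)-g(\sigma'))^2\le4E\,\mathrm{Var}(g\mid\sigma_{\mathbb T\setminus B})$. By (3) and (1), $\chi^B(\beta)\le C(R^2+R^d\zeta)$. With Lemma 4 this gives $\int_0^\beta\chi^B\le C\log M$. Now apply Lemma 3. ∎

## 7. AN UPPER BOUND FOR CORRELATIONS OUTSIDE A DENSE SET

This section shows that deleting a well-spread set of sites lowers correlations at least as much as a definite decrease of $\beta$. No randomness of the set is used.

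**Proposition 10.** *There are constants $\rho\in\mathbb N$ and $c,C>0$ such that the following holds for large $n$. Let $L$ be an integer with $L\ge\ell^{1/d}$ and $L^{d-2}\le\sqrt M$. Let $\mu\in(0,1]$ and $H\ge\max(1,\mu L^2)$. Let $\mathcal C\subset\mathbb T$, and let $\mathcal C^\circ$ be the set of $u\in\mathcal C$ that are joined by a path in $\mathcal C$ to a site at distance $\rho$ from $u$. Suppose that, for all $z$,*

$$|\mathcal C\cap B_L(z)|\le2\mu|B_L|,\qquad|\mathcal C^\circ\cap B_L(z)|\ge\frac\mu4|B_L|,\qquad\sum_{u\in\mathcal C\cap B_L(z)}\|u-z\|^{2-d}\le H.\tag{9}$$

*Then $G^{\mathbb T\setminus\mathcal C}_{\beta_\flat}(x,y)\le C\,G_{\beta_\flat-\kappa}(x-y)$ for all $x,y\notin\mathcal C$, where $\kappa=c\mu/H$.*

*Proof.* We interpolate between the two perturbations, in the manner of Aizenman and Grimmett [4]. Let $\eta=c_1/H$ and $\kappa=c_2\eta\mu$, with $c_1,c_2\le1$ to be chosen. For $t\in[0,1]$ put

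$$J_e=\beta_\flat-(1-t)\kappa-t\eta\,1_{\{e\subset\mathcal C\}},\qquad G=G_J.$$

For small $c_1$, all couplings are at least $\beta_c/2$. By Griffiths' inequality, it suffices to prove

$$\frac d{dt}G(x,y)\le C\,G(x,y).\tag{10}$$

Note that $L\to\infty$, $L\le n^{5/6}$, and $\zeta\le L^{2-d}/\ell$.

*Short distances.* We first show that

$$c\|z-w\|^{2-d}\le G(z,w)\le C\|z-w\|^{2-d}\qquad(|z-w|\le20L).\tag{11}$$

The upper bound follows from (3). For the lower bound, let $r=C_1L$ and $J'_e=\beta_\flat-r^{-2}-\eta1_{\{e\subset\mathcal C\}}$. If $c_1\le C_1^{-2}$, then $J'\le J$. By Lemma 2(b), (2), and (3),

$$G_{\beta_\flat}(z-w)-G_{J'}(z,w)\le C\sum_u\big(r^{-2}+\eta1_{\mathcal C}(u)\big)\|z-u\|^{2-d}e^{-c|z-u|/r}\big(\|u-w\|^{2-d}+\zeta\big).$$

The part containing $r^{-2}$ is at most $C(r^{-2}\|z-w\|^{4-d}+\zeta)$. For large $C_1$ this is a small multiple of $\|z-w\|^{2-d}$.

In the other part, one of $|z-u|$ and $|u-w|$ is at least $|z-w|/2$. Bound the corresponding factor by $C\|z-w\|^{2-d}$ and sum the remaining factor using (9). The result is at most $C\eta(H+\mu r^2)\|z-w\|^{2-d}$. For small $c_1$ this too is a small multiple of $\|z-w\|^{2-d}$. Now (3) gives (11), and we fix $c_1$.

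*A Harnack inequality.* Fix $x$ and write $a(z)=G(x,z)$. We next show that

$$a(z')\le C_2\,a(z)\qquad\text{if }|z-z'|\le L\text{ and }|z'-x|\ge L.\tag{12}$$

Apply Lemma 2(c) to the annulus $U=\{u:L\le|u-z|\le8L\}$. With (11), it gives $\sum_Ua\le CL^da(z)$. In particular, $a(w)\le Ca(z)$ for some $w$ with $3L\le|w-z|\le5L$. The annulus about $w$ contains $B_L(z)$. Therefore $\sum_{B_{8L}(z)}a\le CL^da(z)$ for every $z$.

Put $\bar a(z)=L^{-d}\sum_{B_L(z)}a$. Averaging the last bound over balls and chaining, we get

$$\bar a(z)\le Ca(z),\qquad\bar a(z')\le C_3^{1+|z-z'|/L}\,\bar a(z).\tag{13}$$

Also $\bar a(x)\ge cL^{2-d}$ by (11). To prove (12), it remains to bound

$$\Xi=\max\{a(z)/\bar a(z):|z-x|\ge L\}.$$

If $L\le|z-x|\le2L$, the ratio is bounded by (11). Otherwise apply Lemma 2(b) with $J'=J-k^2L^{-2}$, where $k$ is a large constant. By (2),

$$a(z)\le CL^{2-d}e^{-ck|z-x|/L}+Ck^2L^{-2}\sum_u\|z-u\|^{2-d}e^{-ck|z-u|/L}a(u).$$

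Fix $k$ with $e^{ck}\ge2C_3$. By (13), the first term is at most $C\bar a(z)$. For a small constant $\theta$, the terms with $|u-z|\le\theta L$ contribute at most $Ck^2\theta^2\,\Xi\,\bar a(z)$. The remaining terms contribute at most

$$C_\theta L^{-d}\sum_ue^{-ck|z-u|/L}\,\bar a(u)\le C'_\theta\,\bar a(z).$$

Choose $\theta$ with $Ck^2\theta^2\le1/2$. Then $\Xi\le C+\Xi/2$, which proves (12).

*The derivative.* Let $b(z)=G(z,y)$, which satisfies (12) with $y$ in place of $x$. Put $I=\sum_za(z)b(z)$. Let $I'$ be the same sum over the sites farther than $3L$ from both $x$ and $y$. Then

$$I-I'\le CL^2G(x,y).\tag{14}$$

Indeed, if $|x-y|\le8L$, then (11) bounds the left side by $C\|x-y\|^{4-d}\le CL^2G(x,y)$. Otherwise $b\le C_2^3\,G(x,y)$ on $B_{3L}(x)$, while $\sum_{B_{3L}(x)}a\le CL^2$. The sites near $y$ are treated in the same way.

Let $\mathcal U$ be the set of $u\in\mathcal C^\circ$ at distance at least $2L$ from $x$ and $y$. For each $u\in\mathcal U$, choose a self-avoiding path in $\mathcal C\cap B_\rho(u)$ from $u$ to a site $v=v(u)$ with $|u-v|=\rho$. Lemma 2(a) gives

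$$\delta(\sigma_u\sigma_v)\ge a(u)b(v)-2\sum_wa(w)b(w)G(u,w)G(v,w).$$

By (12), the first term is at least $a(u)b(u)/C_2$. By (11) and (12), the sites $w\in B_L(u)$ subtract at most $CC_2^2\rho^{4-d}a(u)b(u)$. Since $d>4$, we can fix $\rho$ so that this is at most $a(u)b(u)/(2C_2)$.

To handle the other sites, fix $w$. By (3) and (9),

$$\sum_{u\in\mathcal U,\ |u-w|>L}G(u,w)G(v(u),w)\le C\mu(L^{4-d}+M\zeta^2)=o(1)\,\mu.$$

Next, if $z$ is counted in $I'$, then each $u\in\mathcal C^\circ\cap B_L(z)$ lies in $\mathcal U$ and satisfies $a(z)b(z)\le C_2^2a(u)b(u)$. So (9) gives $\sum_{\mathcal U}ab\ge c\mu I'$. Combining these estimates with (14), we obtain

$$\sum_{u\in\mathcal U}\delta(\sigma_u\sigma_{v(u)})\ge c\mu I-C\mu L^2G(x,y).$$

The chosen paths have bounded length, and each edge lies on a bounded number of them. Applying Lemma 2(d) along each path bounds the left side by $C\sum_{e\subset\mathcal C}\delta(\sigma_e)$.

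On the other hand, Lemma 2(a) gives $\sum_{e\in E}\delta(\sigma_e)\le CI$. Here we use that the values of $b$ at neighboring sites are comparable, by Griffiths' inequality. Hence

$$\frac d{dt}G(x,y)=\kappa\sum_{e\in E}\delta(\sigma_e)-\eta\sum_{e\subset\mathcal C}\delta(\sigma_e)\le(C\kappa-c\eta\mu)I+C\eta\mu L^2G(x,y).$$

The first term is nonpositive for small $c_2$, and $\eta\mu L^2\le1$. This proves (10). ∎

## 8. UPPER BOUNDS FOR THE CLUSTERS THAT MISS THE GHOST

We first show that a very weak field produces a large, evenly spread set $\mathcal C$.

**Lemma 11.** *Let $\beta\in[\beta_\flat,\beta^*]$ and $h\ge\ell/(mM)$, and put $\mu=|\mathcal C|/M$. Outside an event of negligible $\Phi_{\beta,h}$-probability, $\mu\ge m/4$ and*
$$\big|\,|\mathcal C\cap B_r(z)|-\mu|B_r|\,\big|\le\ell\,r^{(d+2)/2}\qquad\text{for all }z\text{ and }1\le r\le n/4.\tag{15}$$

*Proof.* Lebowitz' inequality gives $\pi_\beta[Y^4]\le3\pi_\beta[Y^2]^2$. By the Paley–Zygmund inequality and symmetry, $\pi_\beta(Y\ge mM/2)\ge c$. Therefore

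$$\pi_{\beta,h}(Y\le mM/4)\le e^{hmM/4}/\pi_\beta[e^{hY}]\le Ce^{-\ell/4}.$$

Gaussian domination [10] holds on even tori in any uniform field. It states that, if $\sum_xf_x=0$, then

$$\pi_{\beta,h}[e^{(f,\sigma)}]\le\exp\big((f,(-\Delta_{\mathbb T})^{-1}f)/2\beta\big),$$

where $\Delta_{\mathbb T}$ is the lattice Laplacian. For $f=1_{B_r(z)}-|B_r|/M$, the quadratic form is at most $Cr^{d+2}$. So, outside a negligible event, $Y\ge mM/4$ and $|(f,\sigma)|\le\ell r^{(d+2)/2}$ for all such $f$.

In the Edwards–Sokal coupling, $\sigma=+1$ on $\mathcal C$. The configuration $\sigma'=\sigma^{\mathbb T\setminus\mathcal C}$ has the same law as $\sigma$. Outside a negligible event, both satisfy the linear inequalities just stated, and hence so does $1_{\mathcal C}=(\sigma+\sigma')/2$. ∎

*Proof of Proposition 8 in range (II).* Here $m^2>\ell^3M^{-1/2}$, so Lemma 5 gives $\varepsilon\le Cm^2$. Put

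$$\kappa_0=\begin{cases}m/\ell^3&\text{if }d\ge6,\\ m^{4/3}/\ell^3&\text{if }d=5.\end{cases}$$

In both cases

$$\varepsilon/\kappa_0\le C\ell^3\varepsilon^{1/3}\le C\ell^{-7}.\tag{16}$$

Let $D=\mathbb T\setminus\mathcal C$ and $h_0=\ell/(mM)$. We claim that for each $h\ge h_0$, outside a negligible event,

$$G^D_{\beta_\flat}(x,y)\le C\,G_{\beta_\flat-\kappa_0}(x-y)\qquad\text{for all }x,y\in D.\tag{17}$$

This event is increasing in $\mathcal C$, so by stochastic monotonicity we may take $h=h_0$.

On the event of Lemma 11, set $L=\lceil(\ell/\mu)^{2/(d-2)}\rceil$. Then $L\ge\ell^{1/d}$ and $L^{d-2}\le C\ell^2/m^2\le\sqrt M$. By (15), the density of $\mathcal C$ in each ball of radius $L$ lies in $[\mu/2,2\mu]$. Also $|\mathcal C\cap B_r(z)|\le C\ell r^{(d+2)/2}$ for $r\le L$. Summing over dyadic scales, the last condition in (9) and the requirement $H\ge\mu L^2$ hold with

$$H=C\ell^2\quad(d\ge6),\qquad H=C\ell L^{1/2}\quad(d=5).$$

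Every site of $\mathcal C\setminus\mathcal C^\circ$ is within distance $\rho$ of an open ghost edge. The open ghost edges are dominated by independent percolation of density $2h_0$. So, outside a negligible event, every ball $B$ contains at most $C(h_0|B|+\ell)$ of them. We have $h_0=o(\mu)$ and $\ell=o(\mu L^d)$, so the middle condition in (9) holds too.

Proposition 10 now applies. It gives $\kappa\ge c\mu/\ell^2$ for $d\ge6$ and $\kappa\ge c(\mu/\ell)^{4/3}$ for $d=5$. Thus $\kappa\ge\kappa_0$, which proves (17).

Condition on a set $\mathcal C$ satisfying (17). The remaining clusters have the free zero-field law $\phi^D_\beta$ on $D$.

*The case $d\ge6$.* By Lemma 4, (1), and (16), $\chi^D(t)\le C/\kappa_0$ for $t\le\beta+c\kappa_0$. Hutchcroft's inequality [18, Proposition 3.1] holds on every graph. Letting its free parameter tend to zero gives

$$\sum_e\mathrm{Cov}_{\phi_t^D}\big(1_{\{|K_x|\ge s\}},\omega_e\big)\ge\frac12\Big(\frac s{\chi^D(t)}-1\Big)\phi_t^D(|K_x|\ge s).$$

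The left side is at most $\frac d{dt}\phi_t^D(|K_x|\ge s)$. Integrating over $[\beta,\beta+c\kappa_0]$ yields $\phi_\beta^D(|K_x|\ge s)\le Ce^{-c\kappa_0^2s}$.

So, outside a negligible event, all clusters in $D$ have at most $s=\lceil\ell^7/m^2\rceil$ sites. Since $\varepsilon s\le C\ell^7$, Lemma 9(a) gives tameness.

*The case $d=5$.* Let $r_0=\kappa_0^{-1/2}$, which is at most $n$. By (17) and (2), the row sums of $G^D_{\beta_\flat}$ with weight $e^{c|x-y|/r_0}$ are at most $C/\kappa_0$, for small $c$. By (16) and the weighted form of (1), the same is true at $\beta$.

So, outside a negligible event, all clusters in $D$ have diameter at most $R=\ell r_0=\ell^{5/2}m^{-2/3}$. We have $R^3\zeta\le\ell^{7/2}$, and hence

$$\varepsilon(R^2+R^5\zeta)\le2\ell^{11/2}\varepsilon/\kappa_0=o(1).$$

Lemma 9(b) gives tameness. ∎

*Proof of Proposition 8 in range (III).* By Lemma 9(a), it suffices to show that clusters disjoint from $\mathcal C$ have diameter at most $\ell^C$, outside a negligible event. For fixed $\beta>\beta_c$, estimates of this kind follow from [7, 27]. We need explicit dependence on $\varepsilon$, and obtain it by sprinkling (compare [16]).

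Let $h\ge\ell^{17}/M$ and $\beta'=\beta-\varepsilon/2$. Put $p=1-e^{-2\beta}$ and $p'=1-e^{-2\beta'}$. Draw a configuration from $\Phi_{\beta,h}$, and thin it by keeping each open lattice edge independently with probability $p'/p$. Ghost edges are not thinned.

Given the other thinned edges, a lattice edge is open after thinning with probability $p'$ if its ends are connected by them. Otherwise this probability is at least $p'/(2-p)\ge p'/(2-p')$. Ghost edges satisfy the corresponding bounds at field $h$. By Holley's criterion, the thinned configuration dominates $\Phi_{\beta',h}$.

Let $\mathcal C'\subset\mathcal C$ be the set of sites connected to the ghost after thinning. Lemma 5 gives $m(\beta')\ge\ell^{-16}$. By Lemma 11, outside a negligible event, $\mathcal C'$ meets every ball of radius $L=\lceil\ell^{12}\rceil$.

Condition on such a set $\mathcal C'$. The original lattice edges not contained in $\mathcal C'$ then have a random-cluster law in which $\mathcal C'$ is contracted to one vertex. Edges off $\mathcal C'$ have coupling $\beta$. An edge leaving $\mathcal C'$ has weight $(p-p')/(1-p)=e^{\varepsilon}-1$, that is, coupling $\varepsilon/2$.

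Let $r=L^2$, and note that $\beta\ge\beta_c$. We need two facts about the free box $B_r=B_r(0)$.

- Each face contains a site $z_0$ with $G_\beta^{B_r}(0,z_0)\ge cr^{1-d}$. Otherwise, by symmetry and the Simon–Lieb inequality, correlations on $\mathbb Z^d$ would decay exponentially at $\beta_c$.
- For $|w|\le L$, we have $G^{B_r}_\beta(0,w)\ge cL^{2-d}-Cr^{3-d}\ge c'L^{2-d}$. This follows from the same inequality, since the critical two-point function on $\mathbb Z^d$ is comparable to $\|x\|^{2-d}$ [8].

By Griffiths' inequality,

$$G^{B_r}_\beta(z_0,w)\ge cr^{-2d}\qquad(|w|\le L).\tag{18}$$

Fix $x\notin\mathcal C'$ and let $R_j=(2r+2)j$. Let $\mathcal A_j$ be the event that the open edges within $B_{R_j}(x)$ join $x$ to distance $R_j$, but not to $\mathcal C'$. These events decrease with $j$.

Reveal the edges within $B_{R_j}(x)$, and suppose that $\mathcal A_j$ occurs. Choose a site $z$ at distance $R_j$ that is joined to $x$, and let $z'$ be its outward neighbor across a face. Place a translate $B$ of $B_r$ beyond that face, with $z'$ in the role of $z_0$. Then $B\subset B_{R_{j+1}}(x)\setminus B_{R_j}(x)$.

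If $z'\in\mathcal C'$, the edge $zz'$ is open with conditional probability at least $c\varepsilon$. Suppose instead that $z'\notin\mathcal C'$. Some $w\in\mathcal C'$ lies within distance $L$ of the center of $B$. Apply Lemma 2(b) in $B$, with $J'$ the restriction to $B\setminus\mathcal C'$. By (18), some $u\in B\setminus\mathcal C'$ adjacent to $\mathcal C'$ satisfies $G_\beta^{B\setminus\mathcal C'}(z',u)\ge cr^{-3d}$.

By comparison of boundary conditions and finite energy, with conditional probability at least $c\varepsilon r^{-3d}$ the edge $zz'$ is open, $z'$ is joined to $u$ in $B$, and $u$ has an open edge to $\mathcal C'$. In both cases, $\mathcal A_{j+1}$ fails with conditional probability at least $\ell^{-C}$.

It follows that $\mathcal A_j$ has probability at most $(1-\ell^{-C})^j$, which is negligible for $j=\lceil\ell^{C+1}\rceil$. A cluster disjoint from $\mathcal C$ is disjoint from $\mathcal C'$, so a union bound over $x$ finishes the proof. ∎
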